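\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\pred}{\net^{\mathrm{sign}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Support Vectors, Neuron States, and a Short Proof of Generalization for Max-Margin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Leaky-ReLU network is a linear classifier in a feature space indexed by its paths. Snyder and Vishwanath showed that when this classifier has maximum margin, the test error can be bounded in terms of the number of neurons $n$ and the number of support vectors $s$. Their proof reconstructs the weights from a ``skeleton'' subgraph, up to $2^n$ choices of sign, and then applies a PAC-Bayes theorem. This paper shows that no choices remain to be made: the support vectors, together with the on/off states they induce, determine the network function at every input. The bound then follows from a union bound. The proof is elementary and self-contained, and it removes the additive term $n$ from the original estimate.
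\end{abstract}

\section{INTRODUCTION}
A classifier that fits its training set, and can be recovered from a few of the training samples, must generalize. Support vector machines (SVMs) are the standard example. For a deep neural network recovery is harder, because the feature map is itself learned. Knowing the features of the support vectors does not obviously tell us the features of a test point.

Snyder and Vishwanath \cite[Theorem 1]{SV} overcame this difficulty for max-margin networks with two tools. The first is their skeleton theorem, which counts the classifiers having given products of weights along paths. It is proved by pruning the network, normalizing it layer by layer, choosing a spanning subgraph, and solving for every weight. The second is a PAC-Bayes theorem for data-dependent priors \cite{LM}.

The proof given here needs neither tool. It rests on one fact of linear algebra, used twice: \emph{a vector that lies in the span of a set and is orthogonal to that set is zero.} The first use recovers the linear classifier. The second shows that every neuron that matters has a nonzero pre-activation at some support vector, and its state there settles its state everywhere.

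The contributions are as follows:
\begin{enumerate}
\item We prove that the support vectors and their neuron states determine a single network function (Theorem \ref{thm:unique}).
\item We deduce the bound of \cite{SV}, for the same networks and with a smaller numerator (Theorem \ref{thm:main}). The whole argument consists of identity \eqref{eqn:slice} and Appendices A and B.
\item Separately, we show that the words ``support vector'' in that bound must have their usual SVM meaning of a sample on the margin (Appendix C). This example plays no part in the proof.
\end{enumerate}

\section{RELATED WORK}
Sample compression is due to Littlestone and Warmuth \cite{LW}; see also \cite{FW}, and \cite{GHS} for applications to linear classifiers. The union bound in Appendix B is their classical argument, written out for completeness. Laviolette and Marchand \cite{LM} extended such bounds to randomized classifiers, a generality that is not needed for a single network.

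The path expansion of a network, the notion of a network support vector, and the idea of recording neuron states on the support vectors are all taken from \cite{SV}, which credits a similar expansion to \cite{KKB}. We know of no other proof of the bound in \cite{SV}.

Several works ask how much of a ReLU network is determined by its path products. Meng et al.\ \cite{Meng} recover the weights up to positive rescaling when the signs of certain skeleton weights are also given. Stock and Gribonval \cite[Theorem 1]{SG} do so, for networks without disconnected neurons, when the signs of all weights are given. Comparing two networks at a neuron by means of a partial path to the output, as we do, is a device found in \cite{SG} and \cite{BMB}. The step that appears to be new is the use of the support vector expansion to make such sign information unnecessary.

\section{ON NETWORKS AND THEIR SUPPORT VECTORS}
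\subsection{Notation and Setting}
The setting is that of \cite{SV}. Fix any $\beta,\gamma\in\R$, and let $\rho(t)=\beta t$ for $t<0$ and $\rho(t)=\gamma t$ for $t\ge0$. A network has inputs in $\R^f$, no biases, and $d$ hidden layers of width $\Omega$, hence $n=d\Omega$ neurons. Its weights $w=(A^{(d)},\dots,A^{(0)})$ define pre-activations and a scalar output by
\[
z^{(1)}(x,w)=A^{(0)}x,\qquad z^{(l+1)}(x,w)=A^{(l)}\rho\bigl(z^{(l)}(x,w)\bigr),\qquad \net_w(x)=z^{(d+1)}(x,w).
\]
The \emph{state} of neuron $i$ in layer $l$ at input $x$ is ``on'' if $z^{(l)}_i(x,w)\ge0$ and ``off'' otherwise. Its slope $\sigma^{(l)}_i(x,w)$ is $\gamma$ or $\beta$ accordingly, so that $\rho(z^{(l)}_i)=\sigma^{(l)}_iz^{(l)}_i$.

The classifier $\pred_w$ returns $+1$ where $\net_w\ge0$ and $-1$ elsewhere. The training set $S=((x^k,y^k))_{k\in[m]}$, where $[m]=\{1,\dots,m\}$, is drawn i.i.d.\ from a distribution $\D$ on $\R^f\times\{-1,+1\}$. The risk of a classifier $h$ is $R_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$.

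\subsection{The Path Expansion}
A \emph{path} $p=(i_d,\dots,i_0)$ picks an input coordinate $i_0$ and a neuron $i_l$ in each hidden layer. Let $\bar w=\Lambda(w)$ be the tensor of path products, $\bar w_p=A^{(d)}_{i_d}A^{(d-1)}_{i_d,i_{d-1}}\cdots A^{(0)}_{i_1,i_0}$, and put
\[
\phi^{(0)}(x,w)=x,\qquad \phi^{(l)}(x,w)=\sigma^{(l)}(x,w)\otimes\phi^{(l-1)}(x,w),\qquad \phi=\phi^{(d)}.
\]
Multiplying out the matrix products gives
\begin{equation}\label{eqn:path}
\net_w(x)=\ip{\bar w}{\phi(x,w)}.
\end{equation}
The same can be done at a hidden neuron. For a partial path $q=(i_d,\dots,i_l)$ with $l\ge1$, let $w_q$ be the product of the weights along $q$ from neuron $i_l$ to the output. Let $\bar w[q]$ be the slice of $\bar w$ whose leading indices are fixed to $q$. Multiplying out $z^{(l)}_{i_l}$ and scaling by $w_q$ gives
\begin{equation}\label{eqn:slice}
w_q\,z^{(l)}_{i_l}(x,w)=\ip{\bar w[q]}{\phi^{(l-1)}(x,w)}.
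\end{equation}

\subsection{Assumptions}
\begin{assumption}[Zero training error]\label{asm:zte}
$\pred_w(x^k)=y^k$ for every $k\in[m]$.
\end{assumption}
\begin{assumption}[Max-margin]\label{asm:mm}
$\bar w$ maximizes $\min_k y^k\ip{\bar v}{\phi(x^k,w)}/\norm{\bar v}$ over all nonzero path-indexed tensors $\bar v$.
\end{assumption}

\subsection{Network Support Vectors}
The dual solution of a hard-margin SVM expands the classifier over samples that lie on the margin:
\begin{equation}\label{eqn:sv}
\bar w=\sum_{k=1}^m\alpha_ky^k\phi(x^k,w),\qquad
\alpha_k\ne0\ \Longrightarrow\ y^k\net_w(x^k)=\mu,
\end{equation}
where $\mu=\min_jy^j\net_w(x^j)$. The samples with $\alpha_k\ne0$ are the \emph{network support vectors}.

The margin condition in \eqref{eqn:sv} is left implicit in the statement of \cite[Theorem 1]{SV}. It enters the proof there at the step where the other samples are discarded without changing the max-margin classifier. It cannot simply be omitted: if arbitrary expansion coefficients are allowed, the stated inequality is false (Appendix C).

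\section{SAMPLE COMPRESSION BOUNDS}
The main result is the following (proof in Appendix B). Its last assertion is Theorem 1 of \cite{SV}.

\begin{theorem}\label{thm:main}
Fix a Leaky-ReLU architecture with $n=d\Omega$ neurons, an integer $1\le s<m$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\D^m$, every $w$ that
\begin{enumerate}
\item has zero training error (Assumption \ref{asm:zte}),
\item is max-margin (Assumption \ref{asm:mm}), and
\item has at most $s$ support vectors, that is, satisfies \eqref{eqn:sv} with at most $s$ nonzero $\alpha_k$,
\end{enumerate}
obeys
\begin{equation}\label{eqn:bound}
R_\D(\pred_w)\le\epsilon\triangleq\frac{ns\ln2+s+s\ln\frac ms+\ln\frac1\delta}{m-s}.
\end{equation}
In particular, if $w$ is a deterministic function of $S$ with these three properties, then
\[
\Pr_{S\sim\D^m}\bigl[R_\D(\pred_w)\le\mathcal F(m,n,s,\delta)\bigr]\ge1-\delta,
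\qquad
\mathcal F(m,n,s,\delta)\triangleq\frac{n+ns+s+s\ln\frac ms+\ln\frac1\delta}{m-s}.
\]
\end{theorem}

All that we need to know about networks is contained in one uniqueness statement (proof in Appendix A). Given a finite list $T$ of labeled points, say that $w$ is \emph{supported on} $T$ if
\[
\net_w(x)=y\ \text{ for all }(x,y)\in T
\qquad\text{and}\qquad
\bar w\in\operatorname{span}\{\phi(x,w):(x,y)\in T\}.
\]

\begin{theorem}\label{thm:unique}
Suppose $v$ and $w$ are both supported on $T$, and each neuron has the same state under $v$ and $w$ at each point of $T$. Then $\net_v(x)=\net_w(x)$ for all $x\in\R^f$.
\end{theorem}

Path products alone would not give this conclusion. The one-neuron ReLU networks $\rho(x)$ and $-\rho(-x)$ have the same path product, yet they are different functions. Such reversals are the reason for the $n$ extra bits in \cite{SV}. Theorem \ref{thm:unique} holds because any reversal that matters is already visible at a support vector. Table \ref{tab:cost} compares the two accounts. The factor $\ln 2$ in its second row is merely rounded up in \cite{SV}; the real saving is in the third.

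\begin{table}[h]
\caption{Contributions to the Numerator of the Bound}\label{tab:cost}
\centering
\begin{tabular}{lll}
\toprule
\textbf{INFORMATION RECORDED} & \textbf{IN \cite{SV}} & \textbf{HERE}\\
\midrule
Positions of the support vectors & $s+s\ln(m/s)$ & $s+s\ln(m/s)$\\
Neuron states on the support vectors & $ns$ & $ns\ln2$\\
Signs of the skeleton weights & $n$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{On Extensions}
The proof uses only that the samples in the expansion \eqref{eqn:sv} share a common value of $y\net_w(x)$, and not that this value is the minimum over $S$. The bound therefore also holds whenever $w$ has zero training error and $\bar w$ is a positive multiple of the hard-margin SVM solution, or of the minimum-norm interpolant, of some $s$ of the embedded samples. The layers may also have different widths. The term of order $ns$ remains, since we count all tables of neuron states.

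\section{CONCLUSION}
The neuron states on the support vectors do two jobs: they determine the linear classifier in path space, and they determine all of the learned feature map that this classifier uses. A max-margin network is thus compressed to $s$ samples and $ns$ bits, and the bound of Snyder and Vishwanath follows by counting.

\section{APPENDIX}
\subsection{Theorem \ref{thm:unique}: Neuron States and Network Recovery}
\begin{proof}
The two networks have the same feature vectors on $T$. The difference $\bar v-\bar w$ lies in the span of these vectors, and by \eqref{eqn:path} it is orthogonal to each of them. Hence $\bar v=\bar w$.

Call a neuron \emph{live} if it lies on a path $p$ with $\bar w_p\ne0$. Only such paths contribute to \eqref{eqn:path}, so it suffices to show that each live neuron has the same state under $v$ and $w$ at every input. We use induction on the layer.

Let $i_l$ be a live neuron in layer $l$, and let $q=(i_d,\dots,i_l)$ be the leading part of a path through it with nonzero product. Then $v_q$, $w_q$ and $\bar w[q]$ are nonzero. By the induction hypothesis, $\phi^{(l-1)}(x,v)$ and $\phi^{(l-1)}(x,w)$ agree in every coordinate where $\bar w[q]$ is nonzero (for $l=1$, both equal $x$). So \eqref{eqn:slice} gives
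\begin{equation}\label{eqn:prop}
v_q\,z^{(l)}_{i_l}(x,v)=\ip{\bar w[q]}{\phi^{(l-1)}(x,w)}=w_q\,z^{(l)}_{i_l}(x,w)\qquad\text{for all }x\in\R^f.
\end{equation}

The slice of $\phi(x,w)$ at $q$ is a scalar multiple of $\phi^{(l-1)}(x,w)$. Since $w$ is supported on $T$, the nonzero vector $\bar w[q]$ therefore lies in the span of $\{\phi^{(l-1)}(x,w):(x,y)\in T\}$, and it cannot be orthogonal to all of these vectors. Thus \eqref{eqn:prop} is nonzero at some point of $T$. At that point the two pre-activations are nonzero and, by hypothesis, have the same sign. Hence $v_q/w_q>0$, and \eqref{eqn:prop} shows that they have the same sign at every input.
\end{proof}

\subsection{Theorem \ref{thm:main}: The Compression Bound}
\begin{proof}
Let $I\subseteq[m]$ with $|I|\le s$, let $S_I$ be the corresponding subsample, and let $\Sigma$ be an $n\times|I|$ table of states. By Theorem \ref{thm:unique}, all networks that are supported on $S_I$ and have states $\Sigma$ there define the same classifier. Call it $h_{I,\Sigma}$, and put $h_{I,\Sigma}\equiv+1$ if there is no such network.\footnote{The map $(S_I,x)\mapsto h_{I,\Sigma}(x)$ is semialgebraic, hence measurable.}

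Every $w$ with properties 1)--3) has its classifier on this list. Indeed, $\mu\ge0$ by Assumption \ref{asm:zte}, and $0<\norm{\bar w}^2=\mu\sum_k\alpha_k$ by \eqref{eqn:sv}, so $\mu>0$. Dividing $A^{(d)}$ by $\mu$ changes neither the states nor the classifier, and it makes $w$ supported on its support vectors.

Now fix $(I,\Sigma)$ and condition on $S_I$, which determines $h_{I,\Sigma}$. At least $m-s$ independent samples remain. If $R_\D(h_{I,\Sigma})>\epsilon$, the probability that $h_{I,\Sigma}$ labels all of them correctly is at most $e^{-\epsilon(m-s)}$. The number of pairs $(I,\Sigma)$ is at most
\[
2^{ns}\sum_{j\le s}\binom mj\le2^{ns}\Bigl(\frac ms\Bigr)^s\Bigl(1+\frac sm\Bigr)^m\le2^{ns}\Bigl(\frac{em}s\Bigr)^s.
\]
So the probability that some $h_{I,\Sigma}$ has zero training error and risk above $\epsilon$ is at most $2^{ns}(em/s)^se^{-\epsilon(m-s)}=\delta$. This proves \eqref{eqn:bound}. The last assertion follows from $\epsilon\le\mathcal F(m,n,s,\delta)$.
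\end{proof}

\subsection{Why Support Vectors Must Lie on the Margin}
The proof of Theorem \ref{thm:main} is now complete. This appendix only justifies the reading \eqref{eqn:sv} of the third hypothesis, by showing that a sparse expansion over arbitrary samples is not enough.

\begin{proposition}
For ReLU networks with $d=1$ and $\Omega=2$, there exist $f$, $\D$, $m$, $\delta\in(0,1)$ and a deterministic learner with the following properties. Almost surely, Assumptions \ref{asm:zte} and \ref{asm:mm} hold and $\bar w$ is a nonnegative combination of at most two of the vectors $y^k\phi(x^k,w)$. Nevertheless, $\Pr[R_\D(\pred_w)>\mathcal F(m,2,2,\delta)]>\delta$.
\end{proposition}

\begin{proof}
\emph{The data.} Let $b$ be a large integer and $K=2b^3+1$. Let $V$ consist of the $2^b$ vectors $a\in\{0,1\}^{2b}$ with $a_{i+b}=1-a_i$ for $i\in[b]$. In $\R^{1+2b}$, with basis $e_0,\dots,e_{2b}$, list in order the points
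\[
e_0;\qquad c_{ij}=e_0+\lambda_{ij}(e_i-je_0)\quad(i\in[2b],\ j\in[K]);\qquad g_a=\lambda_a(1,Ka)\quad(a\in V),
\]
with scales $\lambda\ge2$. Inner products are positive within each of the two groups $\{c_{ij}\}$ and $\{e_0\}\cup\{g_a\}$. For an integer vector $\theta$,
\begin{equation}\label{eqn:c}
\ip{(1,\theta)}{c_{ij}}=1+\lambda_{ij}(\theta_i-j),
\end{equation}
which is at least $1$ if $j\le\theta_i$ and is negative otherwise. It follows that no vector multiplying a scale is orthogonal to an earlier point. We can therefore choose the scales in turn so that $|\ip{x}{x'}|>\norm x^2$ whenever $x$ precedes $x'$. Let $\D$ be uniform on these $M=1+2bK+2^b$ points, all labeled $-1$, and let $m=bM$.

Let $\Theta=\{ta+(K-t)a':a,a'\in V,\ a\ne a',\ t\in[b^3]\}$. Since $t<K/2$, each $\theta\in\Theta$ determines $(t,a,a')$. Hence $|\Theta|=b^32^b(2^b-1)\sim bm^2$ as $b\to\infty$. The sets $E_\theta=\{c_{ij}:j>\theta_i\}$ are distinct, and each has $L=bK$ elements.

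\emph{The learner.} It returns $\net_w(x)=-\rho(\ip{u_1}x)-\rho(\ip{u_2}x)$, so that $\bar w=-(u_1,u_2)$. To verify Assumption \ref{asm:mm} it is enough to find an expansion \eqref{eqn:sv}, of any length, with all $\alpha_k\ge0$. For then
\[
\Bigl(\sum_k\alpha_k\Bigr)\min_ky^k\ip{\bar v}{\phi(x^k,w)}\le\ip{\bar v}{\bar w}\le\norm{\bar v}\,\norm{\bar w},
\]
with equality at $\bar v=\bar w$.

Case 1: the set of points absent from $S$ is exactly $E_\theta$ for some $\theta=ta+(K-t)a'\in\Theta$. Take $u_1=u_2=(1,\theta)$. This vector has inner product at least $1$ with every sample, with equality at $e_0$ and at the points $c_{i\theta_i}$ with $\theta_i>0$. It is a nonnegative combination of these margin points, because each $c_{ij}$ has a negative $e_0$-coordinate. As $\phi(x,w)=(x,x)$ on $S$, both assumptions hold. The vector $(1,\theta)$ is also a positive combination of the two samples $g_a$ and $g_{a'}$. By \eqref{eqn:c}, the network outputs $0$ on $E_\theta$ and so misclassifies it. Its risk is $L/M$.

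Case 2: any other $S$. Let $x$ be the earliest listed point in $S$, and take $u_1=x/\norm x^2$. Each sample $\xi$ has either $\ip{u_1}\xi\ge1$ or $\ip{u_1}\xi<0$. If none is of the second kind, take $u_2=u_1$; then \eqref{eqn:sv} holds with the single point $x$. Otherwise let $x'$ be the earliest sample of the second kind, and take $u_2=x'/\norm{x'}^2$. All samples of the second kind lie in the group not containing $x$, so they satisfy $\ip{u_2}\xi\ge1$. Thus $\mu=1$ is attained at $x$ and $x'$, whose features are $(x,0)$ and $(0,x')$, and \eqref{eqn:sv} holds with these two points. Either way the margin and the coefficients are positive, so both assumptions hold.

\emph{The probability.} The sample avoids a given $E_\theta$ with probability $(1-L/M)^m=(1-o(1))e^{-bL}$, since $bL^2/M\to0$. Conditionally on this, it misses some further point with probability at most $Me^{-b}=o(1)$. So Case 1 has probability $(1+o(1))\,bm^2e^{-bL}$. For large $b$ this exceeds $\delta\triangleq b(m/2)^2e^{-bL}\in(0,1)$, while
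\[
\mathcal F(m,2,2,\delta)=\frac{bL+8-\ln b}{m-2}<\frac{bL}m=\frac LM.\qedhere
\]
\end{proof}

\end{document}
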